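# Finite-Sample Analysis of Off-Policy Evaluation without Bellman Completeness: Truncated Weights Attain the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of off-policy evaluation when the only modeling assumption is that an arbitrary class of $N$ functions approximates the $Q$-function of every policy. Suppose that the horizon is $H$, returns lie in $[0,1]$, and the data cover the target policy with concentrability coefficient $C$. We show that
$$\mathcal O\big(C\epsilon^{-2}\log(1/\delta)+CH^3\epsilon^{-1}\log(HN/\delta)\big)$$
episodes from an unknown behavior policy give accuracy $\epsilon$ with probability $1-\delta$. The leading term depends on neither the horizon nor the function class, and for each fixed horizon both terms are necessary. When each episode has a single reward, the mean squared error from $T$ episodes is at most $(1+o(1))C/(4T)$, which is the exact minimax constant. Our estimator truncates importance weights just above $C$ and reroutes the excess probability to other actions. The main step is to show that the resulting bias is of second order.

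## 1 Introduction

Off-policy evaluation (OPE) asks for the expected return of a *target* policy, given episodes collected by a different *behavior* policy. It is the basic statistical problem in applications where a policy must be assessed before it can be deployed. The data are informative only about the state-action pairs they visit. This is usually quantified by the *concentrability coefficient* $C$, which bounds the ratio of the target's occupancy measure to that of the behavior policy.

Sharp error bounds are known for tabular problems [26]. With function approximation they are known under additional structure, namely Bellman completeness or a second class that models the occupancy ratios [6, 15, 22]. Completeness requires the class to be closed under the Bellman operator, and enlarging the class can destroy it.

*Evaluation under Realizability.* A more natural requirement is that the class contain the relevant $Q$-functions. If it contains only the target's $Q$-function, exponentially many episodes can be necessary [13]. If it contains the $Q$-function of every policy but the data are unrelated transitions, the sample size must grow with the number of states [8]. With all-policy realizability and whole episodes, evaluation becomes tractable [18, 19].

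We ask what the optimal error is in this last setting, and whether the absence of completeness has a statistical price. We show that, to first order and in the minimax sense, it has none.

**Table 1.** OPE without Bellman completeness or a model of the occupancy ratios.¹

| Reference | Realizability | Coverage | Data | Sample size |
|---|---|---|---|---|
| [8] | all policies | all policies | transitions | grows with the number of states |
| [13] | target only | target only | episodes | exponential in $H$ |
| [19] | all policies, linear in dimension $d$ | all policies | episodes, known behavior | $\tilde{\mathcal O}(C^5H^7d^3/\epsilon^2)$ |
| This work | all policies, any class | target only | episodes, unknown behavior | $\tilde{\mathcal O}(CH^2/\epsilon^2+CH^4\log N/\epsilon)$ |

¹ For comparison with [19], the table takes each reward in $[0,1]$. Elsewhere the total return lies in $[0,1]$. For linear classes, $\log N=\tilde{\mathcal O}(d)$. The preprint [18] is discussed in Section 1.2.

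### 1.1 Main Contributions

*Truncation with Second-Order Bias.* We construct weights bounded by $(1+\theta)C$, for any $\theta\in(0,1]$, together with a surrogate policy that these weights evaluate. The surrogate's value differs from the target's by $\mathcal O(1/T)$, apart from approximation error. The truncation level therefore need not grow with the accuracy or the horizon.

*Minimax Finite-Sample Bounds.* A doubly robust estimator built on these weights has leading error of order $\sqrt{C\log(1/\delta)/T}$. The size of the class enters only at order $1/T$. An approximation error $\zeta$ costs $\mathcal O(H\zeta)$, with no factor of $C$. Our lower bounds match the leading term for every horizon and both terms for fixed horizon. For single-reward episodes they also match the leading constant.

*Policy Selection under Partial Coverage.* The surrogate is evaluated accurately even when the target is not covered. As a result, one can compete with every covered member of a policy class $\Pi$, with leading error of order $\sqrt{C\log(|\Pi|/\delta)/T}$.

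### 1.2 Related Work

*All-policy realizability* was exploited by Weisz, György and Szepesvári [25], who skip states at which all actions have nearly the same value. This idea gives polynomial bounds for offline optimization [20] and evaluation [19], with linear features and coverage of all policies. The case of single-policy coverage was raised in [4].

The closest work is the recent preprint [18]. It also studies evaluation when only the target is covered, and it also passes through an auxiliary policy, which interpolates between the behavior and target policies. It needs realizability only for such interpolations, which is weaker than our assumption. We claim neither the setting nor the use of an auxiliary policy as new. Our contribution is the minimax rate and constant, for which we know of no precedent in this setting.

*Truncated importance sampling* goes back to [12] and underlies Retrace [17] and V-trace [7]. That truncation can be read as a change of the evaluated policy was observed in [7]. Occupancy ratios are clipped layer by layer in [11].

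*Moment matching* is used to learn weights in [21]. Q-MMR [16] matches moments recursively and assumes only that the target's $Q$-function is realizable. By [13], no guarantee under that assumption can be polynomial in $C$ and $H$. We enforce moment conditions by defensive forecasting [24], with the multiplicative update of [3].

*Doubly robust estimation* for reinforcement learning was developed in [14, 15]. In one-step problems, combining regression with balancing weights is known to leave a second-order bias [1, 10]. Our critic tests Bellman residuals against differences of candidate functions, in the manner of [21, 27]. Its stability comes from occupancy weighting, as in [23]. The variance bound adapts the total-variance argument of [2].

Section 2 gives the algorithm and its guarantees, Section 3 outlines the analysis, and Section 4 concludes. Complete proofs are in the appendices.

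## 2 Rerouted Doubly Robust Evaluation: Algorithm and Finite-Sample Bounds

### 2.1 Background on Off-Policy Evaluation

Consider a Markov decision process with finite state spaces $\mathcal S_1,\dots,\mathcal S_H$ and a finite action space $\mathcal A$. None of our statistical bounds depends on their sizes. The initial state $S_1$ has an unknown distribution. Given the past, the law of $(R_h,S_{h+1})$ depends only on $(S_h,A_h)$.

Rewards are nonnegative. From every state and under every policy, the remaining rewards sum to at most $1$ almost surely. If in addition at most one of them is nonzero, we call the problem *single-reward* and set $v=1/4$. Otherwise we set $v=1$.

For a Markov policy $\sigma$, possibly randomized, let $Q_h^\sigma$ and $V_h^\sigma$ be its value functions, $J(\sigma)$ its expected return, and $d_h^\sigma$ the law of $(S_h,A_h)$ under $\sigma$. Functions indexed by $H+1$ are zero. For a nonnegative kernel $\kappa$ and a distribution $\nu$, we write
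$$\phi(s,\kappa)=\sum_a\kappa(a|s)\phi(s,a),\qquad \nu(\phi)=\sum_{s,a}\nu(s,a)\phi(s,a).$$

The target $\pi$ is a known Markov policy. The data are i.i.d. episodes of an unknown behavior policy, which may depend on the history within an episode. Let $\mu_h$ be the law of $(S_h,A_h)$ in the data. The symbol $\mathbb E$ denotes expectation over a fresh behavior episode, with all learned functions held fixed. For $C\ge1$, define the uncovered mass
$$b(C)=\sum_{h=1}^H\sum_{s,a}\big(d_h^\pi(s,a)-C\mu_h(s,a)\big)_+ .$$
We say that $\pi$ is *$C$-covered* if $b(C)=0$. This is concentrability [5], required of the target only.

The learner has classes $\mathcal F_h$, each consisting of at most $N$ functions $\mathcal S_h\times\mathcal A\to[0,1]$.

### 2.2 Weights and Moment Matching

Given weight functions $w_h$, write $W_h=w_h(S_h,A_h)$ and $W_0=1$. For a policy $\tilde\pi$, define
$$\mathrm{In}_h(\phi)=\mathbb E[W_{h-1}\phi(S_h,\tilde\pi_h)],\qquad \mathrm{Out}_h(\phi)=\mathbb E[W_h\phi(S_h,A_h)].$$
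If these two quantities agree at $\phi=Q_h^{\tilde\pi}$ for every $h$, then $\mathbb E\sum_hW_hR_h=J(\tilde\pi)$.

This suggests setting $\tilde\pi=\pi$ and matching the moments of $\mathcal F_h$ one layer at a time. However, weights that match moments need not be the true occupancy ratios. Coverage of $\pi$ therefore does not keep them bounded at later layers.

Truncating the weights at a level $\bar\rho$ controls the variance but changes the policy being evaluated. Informally, the truncated pairs have data probability at most $1/\bar\rho$ per layer, so the target meets them with probability at most $HC/\bar\rho$. This estimate calls for $\bar\rho\approx HC/\epsilon$ and leads to a sample size of order $\epsilon^{-3}$. We avoid this loss by imposing a second family of moment conditions, which constrain where the truncated probability is sent.

### 2.3 The Truncate-and-Reroute Algorithm

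Fix a layer $h$ and a level $\bar\rho\ge1$. A *move* is a triple $(w,u,\kappa)$ consisting of:

- a weight $w(s,a)\in[0,\bar\rho]$;
- a release probability $u(s,a)\in[0,1]$;
- a nonnegative kernel $\kappa$ with $\sum_a\kappa(a|s)=u(s,\pi_h)$.

Moves form a convex set. Each move defines the policy
$$\tilde\pi_h(a|s)=\pi_h(a|s)(1-u(s,a))+\kappa(a|s).\tag{1}$$
In words, an action drawn from the target is released with probability $u$, and $\kappa$ redistributes the released probability.

We use two lists of tests. Let $\psi_k(x)=x(k-x)$. As $f,f'$ range over $\mathcal F_h$, the *balance tests* $\mathcal B_h$ are
$$\pm1,\quad\pm(f-f'),\quad\pm|f-f'|,\quad\pm(f-f')^2,\quad\pm\psi_1(f),\quad\pm\psi_2(f),$$
and the *guard tests* $\mathcal G_h$ are
$$\max_{a'}f(s,a')-f(s,a),\qquad f(s,a)-\min_{a'}f(s,a').$$
There are at most $14N^2$ tests. Balance tests take values in $[-1,1]$ and guard tests in $[0,1]$. Given a move and an episode, their payoffs are
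$$\begin{aligned}
Z_\phi&=W_{h-1}\,\phi(S_h,\tilde\pi_h)-(w\phi)(S_h,A_h),&&\phi\in\mathcal B_h,\\
Z_g&=\bar\rho\,(ug)(S_h,A_h)-W_{h-1}\,g(S_h,\kappa),&&g\in\mathcal G_h.
\end{aligned}\tag{2}$$
The algorithm seeks a move for which every expected payoff is nearly nonpositive.

> **Algorithm 1: Truncate-and-Reroute at layer $h$**
>
> **Input:** $w_{h-1}$, level $\bar\rho$, stepsize $\alpha$, and $m$ episodes.
>
> 1. Give every test $j$ the wealth $K_j=1$.
> 2. For $i=1,\dots,m$:
>    - Set $\Phi=\sum_{\phi\in\mathcal B_h}K_\phi\phi$ and $G=\sum_{g\in\mathcal G_h}K_gg$.
>    - Set $w=\bar\rho\,\mathbb I\{\Phi>0\}$ and $u=\Phi_+/\max(\Phi_+,G)$, with $0/0=0$.
>    - Let $\kappa(\cdot|s)$ put mass $u(s,\pi_h)$ on a minimizer of $(\Phi-G)(s,\cdot)$.
>    - Compute the payoffs (2) on episode $i$, and update $K_j\leftarrow K_j(1+\alpha Z_j/\bar\rho)$ for every test $j$.
>
> **Output:** the average $(w_h,u_h,\kappa_h)$ of the $m$ moves, and its policy $\tilde\pi_h$ from (1).

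The moves are chosen so that the total wealth never increases.

**Lemma 2.1.** *If $0\le W_{h-1}\le\bar\rho$ and $\alpha\le1/4$, then in every round and for every episode, $\sum_jK_jZ_j\le0$.*

### 2.4 The Rerouted Doubly Robust Estimator

For $f=(f_1,\dots,f_H)$ and $f'\in\mathcal F_h$, define
$$\begin{aligned}
\mathrm{TD}_h(f)&=R_h+f_{h+1}(S_{h+1},\tilde\pi_{h+1})-f_h(S_h,A_h),\\
\ell_h(f,f')&=W_h\big[(f'-f_h)\,\mathrm{TD}_h(f)-\alpha(f'-f_h)^2\big],\\
Y(f)&=f_1(S_1,\tilde\pi_1)+\sum_{h=1}^HW_h\,\mathrm{TD}_h(f).
\end{aligned}$$
In the second line, $f'-f_h$ is evaluated at $(S_h,A_h)$.

> **Algorithm 2: Rerouted Doubly Robust Evaluation**
>
> **Input:** $\bar\rho$, $\alpha$, and $T=(H+1)m+n$ episodes, split into $H+1$ batches of size $m$ and one of size $n$.
>
> 1. **Weights.** For $h=1,\dots,H$, run Algorithm 1 on batch $h$.
> 2. **Critic.** With $\hat{\mathbb E}$ denoting the average over batch $H+1$, choose
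> $$\hat f\in\arg\min_{f\in\mathcal F_1\times\dots\times\mathcal F_H}\ \max_h\ \max_{f'\in\mathcal F_h}\hat{\mathbb E}\,\ell_h(f,f').$$
> 3. **Estimate.** Let $\hat J$ be the average of $Y(\hat f)$ over the last batch, clipped to $[0,1]$.
>
> **Output:** $\hat J$ and the surrogate policy $\tilde\pi$.

Each move can be stored as a wealth vector. Since $\ell_h$ involves $f$ only through $(f_h,f_{h+1})$, Step 2 is a dynamic program. The running time is therefore polynomial in $N,H,|\mathcal A|$ and $T$.

### 2.5 Finite-Sample Guarantees

We make one assumption on the function classes.

**Assumption 2.1.** For every Markov policy $\sigma$ and every $h$, some $f\in\mathcal F_h$ satisfies $\|f-Q_h^\sigma\|_\infty\le\zeta$.

An infinite class is handled by passing to a sup-norm net and adding its radius to $\zeta$. No linearity, convexity or closure property is needed.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds. Let $C\ge1$, $\theta\in(0,1]$, $\delta\in(0,1)$ and $n\ge m\ge1$. Run Algorithm 2 with $\bar\rho=(1+\theta)C$ and $\alpha=\theta/(72H)$, and set $L=\log(56HN^3/\delta)$. With probability at least $1-\delta$,*
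$$|\hat J-J(\pi)|\le\underbrace{(1+\theta)\sqrt{\frac{2vC\log(4/\delta)}{n}}}_{E_1:\ \text{sampling error}}+\underbrace{\frac{c_0CH^2L}{\theta^2m}}_{E_2:\ \text{learning error}}+\underbrace{\frac{c_0H\zeta}{\theta}}_{E_3:\ \text{approximation error}}+\underbrace{\frac{c_0\,b(C)}{\theta}}_{E_4:\ \text{uncovered mass}},$$
*and also $|\hat J-J(\tilde\pi)|\le E_1+E_2+E_3$. Here $c_0$ is a numerical constant. Moreover, the mean squared error of $\hat J$ as an estimate of $J(\pi)$ satisfies*
$$\sqrt{\mathrm{MSE}}\le(1+\theta)\sqrt{vC/n}+E_2+E_3+E_4+\sqrt\delta.\tag{3}$$

*Sampling Error.* The term $E_1$ has the size of the error in estimating a bounded mean from $n/C$ observations. It involves neither $H$ nor $N$.

*Learning and Approximation Errors.* The whole cost of learning the weights, the surrogate and the critic is in $E_2$, which decays as $1/m$. Distribution shift does not amplify $E_3$.

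*Choice of the Truncation Level.* If $\pi$ is $C$-covered, then $E_4=0$. The fixed level $\bar\rho=2C$ then works for every accuracy and every horizon.

### 2.6 Sample Complexity Analysis

The following three corollaries hold under Assumption 2.1.

**Corollary 2.1.1.** *Let $\epsilon\in(0,1)$. If $\pi$ is $C$-covered and $\zeta\le\epsilon/(3c_0H)$, then accuracy $\epsilon$ with probability $1-\delta$ is achieved with*
$$T=\mathcal O\left(\frac{C\log(4/\delta)}{\epsilon^2}+\frac{CH^3\log(2HN/\delta)}{\epsilon}\right).$$

**Corollary 2.1.2.** *Consider any sequence of problems with $C$-covered targets along which*
$$r:=H^3\log(2HNT)\sqrt{C/T}+H\zeta\sqrt{T/C}\longrightarrow0 .$$
*With suitable $\theta$ and $m$, Algorithm 2 has $\mathrm{MSE}\le(1+o(1))\,vC/T$.*

For fixed $C$ and $H$, this applies to every exactly realizable class whose sup-norm metric entropy at radius $\zeta$ is $\mathcal O(\zeta^{-p})$ with $p<1$. It suffices to use a net of radius $T^{-1/(1+p)}$.

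**Corollary 2.1.3.** *Let $\Pi$ be a finite set of Markov policies. Run Algorithm 2 on the same data for each member, and let $\hat\pi$ be the surrogate with the largest estimate. With probability at least $1-\delta$, every $C$-covered $\pi\in\Pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le2(E_1+E_2+E_3),$$
*where $\delta$ is replaced by $\delta/|\Pi|$ in $E_1$ and $E_2$.*

The evaluation bounds are matched by problems with a single decision.

**Theorem 2.2.** *Let $H\ge1$.*

1. *Let $C\ge4$, $N\ge3$, $\epsilon\le1/24$ and $\delta\le1/8$. Suppose that an estimator is $\epsilon$-accurate with probability $1-\delta$ on every problem that has a $C$-covered target and satisfies Assumption 2.1 with $\zeta=0$. Then*
$$T=\Omega\big(C\epsilon^{-2}\log(1/\delta)+C\epsilon^{-1}\log N\big).$$
2. *For $C\ge1$ and $\zeta>0$, there is a family of single-reward problems with $C$-covered targets, satisfying Assumption 2.1 with $N\le1+1/\zeta$, on which every estimator has worst-case MSE at least $(1-o(1))\,C/(4T)$ as $T/C\to\infty$.*

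Thus Corollary 2.1.1 is tight for each fixed $H$, and its leading term is tight uniformly in $H$. For single-reward problems, Corollary 2.1.2 has the optimal constant.

## 3 Proof Sketch of Our Main Results

From now on, $c$ denotes a numerical constant that may change from line to line. Set
$$\xi=\frac{2\bar\rho L}{\alpha m},\qquad\tau=\xi+\zeta,\qquad\beta=1+9\alpha .$$
Then
$$\beta^H\le e^{\theta/8}\le1+\frac\theta7,\qquad \frac{\bar\rho H^2L}{m}\le H\xi\le\frac{288\,CH^2L}{\theta m}.\tag{4}$$
We assume throughout that $H\tau\le1/4$. Otherwise $E_2+E_3\ge1$ for large enough $c_0$, and Theorem 2.1 is trivial.

### 3.1 Analysis of the Weights

By Lemma 2.1, no test can accumulate much wealth. This gives moment conditions whose errors scale with the size of each test.

**Proposition 3.1.** *With probability at least $1-\delta/4$, the following hold for every $h$.*

1. *For $\phi\in\mathcal B_h$, $\ |\mathrm{In}_h(\phi)-\mathrm{Out}_h(\phi)|\le4\alpha\big(\mathrm{In}_h(\phi^2)+\mathrm{Out}_h(\phi^2)\big)+\xi$.*
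2. *For nonnegative $\phi\in\mathcal B_h$, $\ \mathrm{Out}_h(\phi)\le\beta\,\mathrm{In}_h(\phi)+2\xi$ and $\mathrm{In}_h(\phi)\le\beta\,\mathrm{Out}_h(\phi)+2\xi$.*
3. *For $g\in\mathcal G_h$, $\ \bar\rho\,\mu_h(u_hg)\le\beta\,\mathbb E[W_{h-1}g(S_h,\kappa_h)]+2\xi$.*
4. *$\mathbb EW_h\le2$.*

### 3.2 Analysis of the Truncation Bias

The next proposition is the central step, and the only one that uses coverage.

**Proposition 3.2.** *On the event of Proposition 3.1, $\ |J(\tilde\pi)-J(\pi)|\le c\,(H\tau+b(C))/\theta$.*

Consider all ways of redistributing the released probability, and let $\Delta$ be the difference between the best and worst values they can produce. Both $\pi$ and $\tilde\pi$ arise in this way, so $\Delta$ bounds the bias.

One can write $\Delta$ as a sum of *nonnegative* action gaps accumulated under $\pi$. The balance tests show that the same gaps, accumulated under the learned weights and $\tilde\pi$, sum to at most about $\Delta$. The guard tests and coverage show that this second sum is at least about $\bar\rho/C$ times the first. Since $\bar\rho>C$, the two statements are compatible only if $\Delta$ is of the order of the additive errors.

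### 3.3 Combining the Weights and the Critic

Write $Q=Q^{\tilde\pi}$ and $V=V^{\tilde\pi}$. Choose $f_h^*\in\mathcal F_h$ within $\zeta$ of $Q_h$, and set $e_h=f_h^*-\hat f_h$. Squared differences are balanced, so the critic's error grows by a factor of only $1+\mathcal O(1/H)$ per layer.

**Proposition 3.3.** *Given weights satisfying Proposition 3.1, with conditional probability at least $1-\delta/4$,*
$$\mathrm{In}_h(e_h^2)+\mathrm{Out}_h(e_h^2)\le cH\tau\qquad\text{for every }h.$$

Proposition 3.1(1) then bounds the bias of the doubly robust estimate. The tests $\psi_k(f)$ give a law of total variance under the learned weights.

**Proposition 3.4.** *On the events of Propositions 3.1 and 3.3,*
$$|\mathbb EY(\hat f)-J(\tilde\pi)|\le cH\tau,\qquad\sqrt{\operatorname{Var}Y(\hat f)}\le(1+\theta)\sqrt{vC}+c\sqrt{\bar\rho H^3\tau}.$$

Theorem 2.1 follows by applying Bernstein's inequality to the last batch and adding the bias from Proposition 3.2.

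## 4 Conclusion and Future Work

Under all-policy realizability, evaluating a covered policy has the same first-order minimax rate as estimating the mean of one arm that is sampled with probability $1/C$. For single-reward episodes it also has the same constant.

Three limitations remain. Our lower bound does not match the factor $H^3$ in the second-order term. The algorithm takes a coverage bound $C$ as input. Its running time is polynomial in $N$ rather than in $\log N$.

## Appendix A: The Truncate-and-Reroute Algorithm

### A.1 Proof of Lemma 2.1

Since $|Z_j|\le2\bar\rho$ and $\alpha\le1/4$, all wealths stay positive, so $G\ge0$. Let $\lambda(s)=\min_a(\Phi-G)(s,a)$. The payoffs are linear in the tests. By (1) and the choice of $\kappa$,
$$\sum_jK_jZ_j=W_{h-1}\sum_a\pi_h(a|S_h)\big[(1-u)\Phi+u\lambda\big](S_h,a)+\bar\rho\,(uG-\Phi_+)(S_h,A_h).$$

The definition of $u$ gives $uG=\min(\Phi_+,G)$. Hence the last term equals $-\bar\rho(\Phi-G)_+(S_h,A_h)$, which is at most $-\bar\rho\lambda(S_h)_+$.

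Now consider the bracket. If $u=1$, it equals $\lambda$. If $u<1$, then $uG=\Phi_+$, and the inequality $\lambda\le\Phi-G$ shows that the bracket is at most $\Phi-uG\le0$. In both cases it is at most $\lambda_+$. Since $0\le W_{h-1}\le\bar\rho$, the first term is at most $\bar\rho\lambda(S_h)_+$. ∎

### A.2 Proof of Proposition 3.1

Fix a layer $h$ and a test $j$, and condition on the earlier batches. Let $Z_i$ be the test's payoff in round $i$, and let $X_i=\alpha Z_i/\bar\rho\in[-1/2,1/2]$. Write $\mathbb E_i$ for expectation given all earlier rounds. By Lemma 2.1,
$$\prod_{i=1}^m(1+X_i)\le14N^2\le e^L .$$

The product $\prod_i(1+X_i)^{-1}/\mathbb E_i[(1+X_i)^{-1}]$ has mean one. By Markov's inequality, it is at most $e^L$ with probability at least $1-e^{-L}$. On this event,
$$-\sum_i\log\mathbb E_i[(1+X_i)^{-1}]\le2L .$$
We have $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and $-\log y\ge1-y$ for $y>0$. Therefore
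$$\frac1m\sum_i\mathbb E_iZ_i\le\frac{2\alpha}{\bar\rho\,m}\sum_i\mathbb E_iZ_i^2+\xi.\tag{5}$$
By a union bound, (5) holds for all layers and tests except with probability $14HN^2e^{-L}\le\delta/4$.

**(1)** For a balance test, Jensen's inequality and the bound $\bar\rho$ on the weights give
$$Z_\phi^2\le2\bar\rho\big[W_{h-1}\,(\phi^2)(S_h,\tilde\pi_h)+(w\phi^2)(S_h,A_h)\big].$$
Both $Z_\phi$ and this upper bound are affine in the move. The move in round $i$ is fixed before episode $i$ is read. Averaging their conditional expectations therefore gives their expectations at the averaged move. Applying (5) to $\phi$ and $-\phi$ proves the claim.

**(2)** For $x,y\ge0$ and $\alpha\le1/36$,
$$x-y\le4\alpha(x+y)+\xi\quad\Longrightarrow\quad x\le\beta y+2\xi.\tag{6}$$
If $0\le\phi\le1$, then $\phi^2\le\phi$, so part (1) and (6) give both inequalities.

**(3)** A guard payoff has the form $P-P'$ with $P,P'\in[0,\bar\rho]$, both affine in the move. Its square is at most $\bar\rho(P+P')$. The claim follows from (5) and (6).

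**(4)** Part (2) with $\phi=1$ gives $\mathbb EW_h\le\beta\,\mathbb EW_{h-1}+2\xi$. Hence $\mathbb EW_h\le\beta^H(1+2H\xi)\le2$. ∎

We will repeatedly use a consequence of part (4). Changing a function by at most $t$ in sup-norm changes $\mathrm{In}_h$ and $\mathrm{Out}_h$ by at most $2t$.

### A.3 Proof of Proposition 3.2

*Step 1: the extreme reroutings.* Hold $u_1,\dots,u_H$ fixed. Consider all policies of the form $\sigma_h=\pi_h(1-u_h)+\kappa_h'$, where $\kappa_h'(\cdot|s)$ is nonnegative with mass $u_h(s,\pi_h)$. This family contains $\tilde\pi$. It also contains $\pi$, for which $\kappa_h'=\pi_hu_h$.

Define by backward induction
$$\begin{aligned}
Q_h^\pm(s,a)&=\mathbb E[R_h+V_{h+1}^\pm(S_{h+1})\mid S_h=s,A_h=a],\\
V_h^+(s)&=\big((1-u_h)Q_h^+\big)(s,\pi_h)+u_h(s,\pi_h)\max_aQ_h^+(s,a),\\
V_h^-(s)&=\big((1-u_h)Q_h^-\big)(s,\pi_h)+u_h(s,\pi_h)\min_aQ_h^-(s,a),
\end{aligned}$$
where the first line uses the transition law at every pair $(s,a)$. These are the value functions of two Markov policies in the family. By induction, $Q^-\le Q^\sigma\le Q^+$ and $V^-\le V^\sigma\le V^+$ for every member $\sigma$. Consequently,
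$$|J(\tilde\pi)-J(\pi)|\le\Delta:=\mathbb E[(V_1^+-V_1^-)(S_1)].$$

Set $D_h=Q_h^+-Q_h^-\ge0$ and
$$\Gamma_h(s,a)=\Big[\max_{a'}Q_h^+(s,a')-Q_h^+(s,a)\Big]+\Big[Q_h^-(s,a)-\min_{a'}Q_h^-(s,a')\Big]\ge0 .$$
The sum $D_h+\Gamma_h$ equals $\max_{a'}Q_h^+-\min_{a'}Q_h^-$ and does not depend on $a$. Hence every member $\sigma$ satisfies
$$(V_h^+-V_h^-)(s)=D_h(s,\sigma_h)+\Gamma_h(s,\kappa_h').\tag{7}$$
The rewards cancel in $D_h$, so
$$D_h(s,a)=\mathbb E[(V_{h+1}^+-V_{h+1}^-)(S_{h+1})\mid S_h=s,A_h=a].\tag{8}$$

By Assumption 2.1, choose $f_h^\pm\in\mathcal F_h$ within $\zeta$ of $Q_h^\pm$. These choices depend on the data. This is harmless, because Proposition 3.1 holds for all tests simultaneously.

*Step 2: gaps under the target.* Take $\sigma=\pi$ in (7), average under $\pi$, and use (8). Telescoping gives
$$\Delta=\sum_hd_h^\pi(u_h\Gamma_h).\tag{9}$$

*Step 3: gaps under the learned weights.* Let
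$$y_h=\mathbb E[W_{h-1}\Gamma_h(S_h,\kappa_h)]\ge0,\qquad p_h=\mathrm{Out}_h(D_h)\ge0,\qquad p_0=\Delta .$$
Equations (7) and (8) with $\sigma=\tilde\pi$ give $p_{h-1}=\mathrm{In}_h(D_h)+y_h$. The balance test $|f_h^+-f_h^-|$ is within $2\zeta$ of $D_h$. Thus Proposition 3.1(2) yields
$$p_h\le\beta(p_{h-1}-y_h)+c\tau .$$
Divide by $\beta^h$ and sum over $h$. Since the $y_h$ are nonnegative,
$$\sum_hy_h\le\beta^{H-1}\Delta+cH\tau.\tag{10}$$

*Step 4: comparing the two sums.* Let $g_h$ be the sum of the guard tests $\max_{a'}f_h^+-f_h^+$ and $f_h^--\min_{a'}f_h^-$. Then $0\le g_h\le2$ and $\|g_h-\Gamma_h\|_\infty\le4\zeta$. Let $b_h$ be the contribution of layer $h$ to $b(C)$. Applying Proposition 3.1(3) to the two tests,
$$d_h^\pi(u_h\Gamma_h)\le C\mu_h(u_hg_h)+2b_h+4\zeta\le\frac{C\beta}{\bar\rho}\,y_h+2b_h+c\tau .$$
Sum over $h$ and use (9) and (10):
$$\Delta\le\frac{\beta^H}{1+\theta}\,\Delta+2b(C)+cH\tau .$$
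By (4), $1-\beta^H/(1+\theta)\ge3\theta/7$. Rearranging proves the proposition. ∎

## Appendix B: The Rerouted Doubly Robust Estimator

We use Bernstein's inequality in the following form. Suppose that $k$ i.i.d. variables have variance at most $\varsigma^2$ and lie within $B$ of their mean. Then, with probability at least $1-2e^{-t}$, their average is within $\sqrt{2\varsigma^2t/k}+2Bt/(3k)$ of the mean.

### B.1 Proof of Proposition 3.3

Condition on the first $H$ batches. For given $h,f,f'$, write $x=\mathrm{Out}_h((f'-f_h)^2)$. Since $|\mathrm{TD}_h(f)|\le2$, we have $|\ell_h|\le3W_h|f'-f_h|$. Hence $|\ell_h|\le3\bar\rho$ and $\mathbb E\ell_h^2\le9\bar\rho x$.

There are at most $HN^3$ distinct losses. With probability at least $1-\delta/4$, all of them satisfy
$$|\hat{\mathbb E}\ell_h-\mathbb E\ell_h|\le\sqrt{\frac{18\bar\rho xL}{m}}+\frac{4\bar\rho L}{m}\le\frac\alpha2x+7\xi.\tag{11}$$

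The conditional mean of $\mathrm{TD}_h(f^*)$ given $(S_h,A_h)$ has absolute value at most $2\zeta$. Therefore $\mathbb E\ell_h(f^*,f')\le4\zeta-\alpha x$. By (11), the critic's objective at $f^*$ is at most $7\tau$, and so the same holds at $\hat f$.

Let $x_h=\mathrm{Out}_h(e_h^2)$. Using (11) with $f=\hat f$ and $f'=f_h^*$,
$$\mathbb E\ell_h(\hat f,f_h^*)\le\frac\alpha2x_h+14\tau .$$
For a lower bound, note that
$$\mathrm{TD}_h(\hat f)=\mathrm{TD}_h(f^*)+e_h(S_h,A_h)-e_{h+1}(S_{h+1},\tilde\pi_{h+1}).$$
The inequality $2ab\le a^2+b^2$ and Jensen's inequality then give
$$\mathbb E\ell_h(\hat f,f_h^*)\ge-4\zeta+\Big(\frac12-\alpha\Big)x_h-\frac12\mathrm{In}_{h+1}(e_{h+1}^2).$$
Combining the two bounds with Proposition 3.1(2),
$$(1-3\alpha)x_h\le\beta x_{h+1}+38\tau,\qquad x_{H+1}=0 .$$
Since $(\beta/(1-3\alpha))^H\le(1+13\alpha)^H\le2$, we obtain $x_h\le cH\tau$. Proposition 3.1(2) gives the corresponding bound on $\mathrm{In}_h(e_h^2)$. ∎

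### B.2 Proof of Proposition 3.4

*Bias.* The variables $W_h\mathrm{TD}_h(Q)$ are martingale differences along an episode, so $\mathbb EY(Q)=J(\tilde\pi)$. Put $\bar e_h=Q_h-\hat f_h$, which is within $\zeta$ of $e_h$. Regrouping terms,
$$U:=Y(Q)-Y(\hat f)=\sum_h\big[W_{h-1}\bar e_h(S_h,\tilde\pi_h)-W_h\bar e_h(S_h,A_h)\big].$$
Since $e_h\in\mathcal B_h$, Propositions 3.1(1) and 3.3 give
$$|\mathbb EU|\le\sum_h\big(4\alpha\cdot cH\tau+\xi+4\zeta\big)\le cH\tau .$$
This proves the first claim. By the triangle inequality in $L^2$ and the bound $\bar e_h^2\le2e_h^2+2\zeta^2$, we also have
$$\sqrt{\mathbb EU^2}\le\sum_h\sqrt{2\bar\rho\big(\mathrm{In}_h(\bar e_h^2)+\mathrm{Out}_h(\bar e_h^2)\big)}\le c\sqrt{\bar\rho H^3\tau}.\tag{12}$$

*Variance.* Let $\varsigma_h^2$ be the conditional variance of $R_h+V_{h+1}(S_{h+1})$ given $(S_h,A_h)$. Orthogonality of martingale differences and $W_h\le\bar\rho$ give
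$$\operatorname{Var}Y(Q)\le\operatorname{Var}V_1(S_1)+\bar\rho\sum_h\mathbb E[W_h\varsigma_h^2].\tag{13}$$

Take $\psi=\psi_1$ in the single-reward case and $\psi=\psi_2$ otherwise. On $[0,1]$, this function is concave and $2$-Lipschitz, with values in $[0,v]$. Every random variable $X$ in $[0,1]$ satisfies $\operatorname{Var}X=\psi(\mathbb EX)-\mathbb E\psi(X)$.

The variable $R_h+V_{h+1}(S_{h+1})$ lies in $[0,1]$, and
$$\psi\big(R_h+V_{h+1}(S_{h+1})\big)\ge\psi\big(V_{h+1}(S_{h+1})\big)\ge(\psi\circ Q_{h+1})(S_{h+1},\tilde\pi_{h+1}).$$
For $\psi_2$, the first inequality holds by monotonicity. For $\psi_1$, it holds because $R_h=0$ or $V_{h+1}(S_{h+1})=0$. The second inequality is concavity.

Let $q_h=\mathrm{In}_h(\psi\circ Q_h)$, with $q_{H+1}=0$. Applying Proposition 3.1(2) to $\psi(f_h^*)$,
$$\mathbb E[W_h\varsigma_h^2]\le\mathrm{Out}_h(\psi\circ Q_h)-q_{h+1}\le\beta q_h-q_{h+1}+c\tau .$$
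Dividing by $\beta^h$ and summing gives $\sum_h\mathbb E[W_h\varsigma_h^2]\le\beta^Hq_1+cH\tau$. Also,
$$\operatorname{Var}V_1(S_1)+q_1\le\operatorname{Var}V_1(S_1)+\mathbb E\psi(V_1(S_1))=\psi(J(\tilde\pi))\le v .$$
Substituting into (13) and using (4),
$$\operatorname{Var}Y(Q)\le\bar\rho\beta^Hv+c\bar\rho H\tau\le(1+\theta)^2vC+c\bar\rho H\tau .$$
Together with (12), this proves the second claim. ∎

### B.3 Proof of Theorem 2.1

The events of Propositions 3.1 and 3.3 hold together with probability at least $1-\delta/2$. Condition on training batches for which they hold.

The last batch gives $n$ i.i.d. copies of $Y(\hat f)$, and $|Y(\hat f)|\le3H\bar\rho$. Clipping cannot increase the distance to a point of $[0,1]$. Bernstein's inequality with $t=\log(4/\delta)\le L$ and Proposition 3.4 show that, with conditional probability at least $1-\delta/2$,
$$|\hat J-J(\tilde\pi)|\le E_1+cH\tau+c\sqrt{H\tau\cdot\frac{\bar\rho H^2L}{n}}+\frac{c\bar\rho HL}{n}\le E_1+cH\tau .$$
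The last step uses $n\ge m$ and (4). Proposition 3.2 and the upper bound on $H\xi$ in (4) now give both high-probability statements.

Under the same conditioning, the root mean squared error is at most
$$|\mathbb EY(\hat f)-J(\pi)|+\sqrt{\operatorname{Var}Y(\hat f)/n}\le(1+\theta)\sqrt{vC/n}+c\,(H\tau+b(C))/\theta .$$
The remaining training batches have probability at most $\delta/2$, and the error never exceeds one. This proves (3). ∎

### B.4 Proofs of the Corollaries

*Corollary 2.1.1.* Take $\theta=1$, $m=\lceil3c_0CH^2L/\epsilon\rceil$ and $n=\max\{m,\lceil72C\log(4/\delta)/\epsilon^2\rceil\}$. Then $E_1,E_2,E_3\le\epsilon/3$ and $E_4=0$. The total $(H+1)m+n$ has the stated order. ∎

*Corollary 2.1.2.* The condition $r\to0$ implies $T\to\infty$ and $H/T\to0$. Take $\theta=r^{1/4}$, $m=\lceil\theta T/(H+1)\rceil$ and $\delta=T^{-2}$. Then $n=(1-o(1))T$, and eventually $n\ge m$. Moreover, $E_2\le cr^{1/4}\sqrt{C/T}$ and $E_3\le cr^{3/4}\sqrt{C/T}$. Substitute these bounds into (3). ∎

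*Corollary 2.1.3.* Let $E=E_1+E_2+E_3$. By a union bound, Theorem 2.1 holds for all runs. Its bound for the surrogate requires no coverage. Hence, for every $C$-covered $\pi\in\Pi$,
$$J(\hat\pi)\ge\max_{\pi'\in\Pi}\hat J_{\pi'}-E\ge\hat J_\pi-E\ge J(\pi)-2E.\qquad∎$$

## Appendix C: Proof of Theorem 2.2

In every construction, $\mathcal A=\{0,1\}$ and the target plays action $1$. Only action $1$ at the first step can earn a reward. Each later layer has one state, at which the behavior policy agrees with the target. All policies then have the same $Q$-function, and we take $\mathcal F_h=\{0\}$ for $h\ge2$.

### C.1 The Leading Term and Its Constant

Let the first layer have one state. The behavior policy plays action $1$ with probability $1/C$, and its reward is Bernoulli with mean $p$. The target is $C$-covered, and $J(\pi)=p$.

For part (1), take $p\in\{1/2,\,1/2+3\epsilon\}$. Two functions realize these problems exactly. The KL divergence of the second data distribution from the first is at most $36\epsilon^2T/C$.

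The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. An $\epsilon$-accurate estimator gives a test whose error probabilities sum to at most $2\delta$. Hence
$$T\ge\frac{C\log(1/(4\delta))}{36\epsilon^2}.\tag{14}$$

For part (2), let $p$ range over $[0,1]$. Let $\mathcal F_1$ consist of the functions equal to zero at action $0$ and to a multiple of $\zeta$ in $[0,1]$ at action $1$.

The van Trees inequality [9] bounds the Bayes risk from below by the reciprocal of the sum of the data's average Fisher information and the prior's Fisher information. One episode has information $1/(Cp(1-p))$. The squared-cosine prior on $[1/2-t,\,1/2+t]$ has information less than $10/t^2$. For $t<1/2$, the worst-case MSE is therefore at least
$$\left(\frac{T}{C(1/4-t^2)}+\frac{10}{t^2}\right)^{-1}.$$
Taking $t=(C/T)^{1/4}$ proves part (2).

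### C.2 The Second-Order Term

We perturb the action probabilities and the reward means together, as is standard in semiparametric lower bounds [28]. Let $k=N-1$, $q=2/C\le1/2$ and $t=\sqrt{6\epsilon}\le1/2$. The initial state $s$ is uniform on $\{-1,1\}^k$, and rewards are Bernoulli.

- In problem $0$, the behavior policy plays action $1$ with probability $q$, and its mean reward is $1/2$.
- In problem $j\in\{1,\dots,k\}$, this probability is $q(1+ts_j)$, and the mean reward is $1/(2(1+ts_j))$.

The target is $C$-covered in every problem, because $q(1-t)\ge1/C$. The $N$ mean-reward functions form a class that realizes all the problems exactly. The target's value is $1/2$ in problem $0$, and $1/(2(1-t^2))>1/2+3\epsilon$ in every other problem.

The likelihood ratio of one episode in problem $j$ relative to problem $0$ is $1+ts_jz$, where
$$z=\begin{cases}0&\text{if }(A_1,R_1)=(1,1),\\2&\text{if }(A_1,R_1)=(1,0),\\-q/(1-q)&\text{if }A_1=0.\end{cases}$$
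In problem $0$, the variable $z$ is independent of $s$, and $\mathbb E_0z^2=2q+q^2/(1-q)\le3q$. Therefore
$$\mathbb E_0[(1+ts_iz)(1+ts_jz)]=1+t^2\,\mathbb E_0z^2\cdot\mathbb I\{i=j\}.$$

Let $P_0$ be the law of $T$ episodes in problem $0$, and let $\bar P$ be the uniform mixture of their laws in the other problems. Then
$$\chi^2(\bar P\,\|\,P_0)=\frac{(1+t^2\,\mathbb E_0z^2)^T-1}{k}\le\frac{e^{36\epsilon T/C}}{k}.$$
If $T\le C\log k/(36\epsilon)$, this is at most one, so the total variation distance is at most $1/2$. An accurate estimator would force that distance to be at least $1-2\delta\ge3/4$. Hence
$$T>\frac{C\log(N-1)}{36\epsilon}.$$
Combining this with (14) proves part (1). ∎
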